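# Calibrating Governing Equations Before Their Solution Operators Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer between physical systems requires knowing how their governing equations differ, and this difference is usually calibrated against an estimated solution operator. We ask whether it can be recovered when neither operator can be estimated. Consider two unknown, well-conditioned linear systems of dimension $K$ whose governing operators differ by a sparse combination of known terms. From $n_0$ target records and $n_1\ge n_0$ source records, we estimate the coefficients with squared error of order $(Kn_0)^{-1}(1+K/n_1)^r$. Here $r=3$ in general, $r=2$ if the source noise covariance is known, and $r=1$ for positive definite systems. Minimax lower bounds show that all three exponents are sharp. In general, calibration becomes possible at $K^{1/2}$ records from each system, or at one target record and $K^{2/3}$ source records, whereas either operator needs order $K$ records. The lower bounds rest on an exact expansion of the score of a sum of Wishart matrices.

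## 1 Introduction

Many experiments are run to find out what has changed in a system. A structure is inspected after loading, a circuit is moved to a new operating point, or a reacting mixture is given a new coupling between its species. The change often involves a few recognizable mechanisms, while the unchanged part is large and poorly understood.

Li, Li and Tan (2026) give a statistical model for this situation. A source governing operator equals the target one plus $\theta\cdot D$, where $D$ is a known library and $\theta$ is sparse. They fit a pilot estimate of the target solution operator, calibrate $\theta$ against it, and refit. Their bound on the calibration error contains the pilot error as a term. The guarantee for a few coefficients therefore becomes informative only after an entire operator has been learned.

We ask whether that order is necessary. **How many records are needed to learn how two systems differ, if their common part is unknown and unstructured?**

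There is reason to expect that no saving is possible. Suppose that the state has dimension $K$ and that at most $K$ linearly independent responses have been recorded. Then every candidate value of $\theta$ fits the data exactly for some target matrix. Subtracting the two solution operators does not remove the common part either, because their difference depends on it nonlinearly.

Nevertheless, far fewer than $K$ records suffice. Taking traces of the resolvent identity gives scalar equations for $\theta$, and their coefficients can be estimated long before the operators can. The cost depends on how many independent records must be multiplied together in a useful equation. We determine this number and show that no other method does better.

### 1.1 Our contributions

For $n_0\le n_1$, put
$$
e_r^2=\frac1{Kn_0}\Bigl(1+\frac K{n_1}\Bigr)^r. \tag{1}
$$

- *Calibration without a pilot.* A linear program estimates $\theta$ with squared error of order $e_r^2$, with $r$ given in the table below. One target record is allowed. For Gaussian data, the dependence on the library size is polylogarithmic.

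- *Matching lower bounds.* For the library of constant couplings between six fields, the minimax risk is of order $1\wedge e_r^2$ in every polynomial scaling of the sample sizes. As $K\to\infty$, consistent calibration is possible if and only if $n_0n_1^r/K^{r-1}\to\infty$.

- *A separation from operator learning.* For the same library, the minimax normalized prediction risk for the target operator is of order $1\wedge\{K/(n_0+n_1)+1/(Kn_0)\}$. Calibration is thus polynomially cheaper than learning either system.

| Task | $r$ | Threshold if $n_0=n_1=n$ | Threshold if $n_0=1$ |
|---|---|---|---|
| Calibration, positive definite systems | 1 | $n\gg1$ | $n_1\gg1$ |
| Calibration, known noise covariance | 2 | $n\gg K^{1/3}$ | $n_1\gg K^{1/2}$ |
| Calibration, general case | 3 | $n\gg K^{1/2}$ | $n_1\gg K^{2/3}$ |
| Learning either operator | | $n\gg K$ | $n_1\gg K$ |

### 1.2 Related work

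**Transfer between governing equations.** The model and the use of the resolvent identity for calibration come from Li, Li and Tan (2026). Their theory assumes a decaying prediction spectrum, which makes a consistent pilot available. We study a flat spectrum, where no target-only pilot is consistent unless $n_0\gg K$. Cheng et al. (2026) use the same rearrangement of the equation with a known perturbation. Boullé et al. (2026) study identification from one record when the whole system is described by a known dictionary. Here only the difference is.

**Direct estimation of differences.** Zhao, Cai and Li (2014) estimate an entrywise sparse difference of precision matrices without estimating either matrix. Rayas et al. (2023) treat a related problem for networks obeying conservation laws. Our equation for $r=1$ is the library version of the Zhao–Cai–Li equation. It relies on positive definiteness, and our lower bounds show that its rate is unattainable for general systems. Gao and Wang (2022) test for an additive difference between dense regression vectors when the total sample size exceeds the dimension.

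**Estimation below the dimension.** Products over cycles of independent observations were used by Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). They estimate a spectral moment of order $m$ from about $K^{1-2/m}$ samples or sketch rows, with corresponding lower bounds. We borrow this device. Those lower bounds concern a prescribed moment of one matrix. The vector $\theta$ satisfies infinitely many identities in two matrices, so a lower bound for it must defeat all the short ones at once.

**Moment matching.** Bubeck et al. (2016) identify the cubic threshold for approximating a Wishart matrix by a Gaussian one, and Chételat and Wells (2019) study the later transitions. Randomly rotated instances with matching moments appear in Chewi et al. (2023) and, for quantum states, in Fanizza, O'Donnell and Wadhwa (2026). Liu (2026) differentiates along a path with constant power sums, as we do. Our comparison result treats matrix-valued moments and two unequal samples, and it needs no Gaussian approximation.

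### 1.3 Organization and notation

**Organization.** Section 2 gives the model and estimator, Section 3 the results, and Section 4 their limitations. All proofs are in the appendices.

**Notation.** For $K\times K$ matrices, write $\langle M,M'\rangle=K^{-1}\operatorname{tr}(M^\top M')$ and $|M|^2=\langle M,M\rangle$. The operator norm is $\|M\|_{\rm op}$, and the unnormalized Hilbert–Schmidt norm is $\|M\|_{\rm HS}$. A star denotes the conjugate transpose. We put $N=n_0+n_1$. The constants $c,C>0$ never depend on $K,n_0,n_1$.

## 2 Model and methodology

### 2.1 Dense operator model

Task $j=0$ is the target and task $j=1$ is the source. Several sources can be calibrated one at a time. Task $j$ has an invertible governing operator $L_j\in\mathbb R^{K\times K}$ and solution operator $A_j=L_j^{-1}$. We observe $n_j$ independent copies of
$$
(F^{(j)},U^{(j)}),\qquad U^{(j)}=A_jF^{(j)}+\varepsilon^{(j)}.
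$$
The tasks are independent, $1\le n_0\le n_1$, and $n_1\ge3$. For known matrices $D_1,\dots,D_p$,
$$
L_1=L_0+\theta\cdot D,\qquad \theta\cdot D=\sum_{l=1}^p\theta_lD_l.
$$
The resolvent identity is
$$
A_0-A_1=A_0(\theta\cdot D)A_1. \tag{2}
$$
In each task, $\mathbb E(FF^\top)=I_K$ and $\mathbb E(\varepsilon\mid F)=0$. The two noise laws may differ. A known, invertible forcing covariance common to both tasks can be reduced to the identity by changing the forcing coordinates.

### 2.2 Calibration via cycle moments

The procedure has three stages and one tuning parameter $\lambda$.

**(i) Batch averages.** Let $B_0$ be the average of $UF^\top$ over the target records. Divide the source records into three batches of size at least $\lfloor n_1/3\rfloor$, with corresponding averages $B_1,B_2,B_3$. For $r=3$, put $S=B_3B_2^\top$. For $r=2$, let $S$ be the average of $UU^\top$ over the third batch, minus the known source noise covariance. In both cases $\mathbb ES=A_1A_1^\top$.

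**(ii) Sparse calibration.** For $\vartheta\in\mathbb R^p$ and $1\le l\le p$, define
$$
\widehat M_l(\vartheta)=
\begin{cases}
\langle D_l,\ B_0-B_1-B_0(\vartheta\cdot D)B_1\rangle,&r=1,\\[2pt]
\langle B_1D_l,\ B_0B_2^\top-S-B_0(\vartheta\cdot D)S\rangle,&r=2,3.
\end{cases} \tag{3}
$$
As in the Dantzig selector (Candès and Tao, 2007), take
$$
\widehat\theta\in\arg\min\{\|\vartheta\|_1:\ \|\widehat M(\vartheta)\|_\infty\le\lambda\}.
$$
Set $\widehat\theta=0$ if the constraint is infeasible.

**(iii) Optional operator fit.** Let $\kappa$ be the norm bound in Section 3.1. Let $\bar B$ be the Hilbert–Schmidt projection of $B_1$ onto $\{B:\|B\|_{\rm op}\le\kappa\}$, and take
$$
\widehat A\in\arg\min_{\|A\|_{\rm op}\le\kappa}\bigl|A-\bar B-A(\widehat\theta\cdot D)\bar B\bigr|.
$$

When $N\ll K$, the batch averages have low rank and are poor estimates of the operators. Their independence still makes (3) unbiased.

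**Lemma 1.** *Put $Z_l=D_l$ for $r=1$, and $Z_l=A_1D_lA_1$ for $r=2,3$. Then*
$$
\mathbb E\widehat M(\vartheta)=G(\theta-\vartheta),\qquad G_{ll'}=\langle Z_l,A_0D_{l'}A_1\rangle.
$$

Each product in (3) has at most one target factor and at most $r$ source factors. A source factor inflates the variance by order $1+K/n_1$, which leads to (1). Knowing the noise covariance saves one factor, because a single record then gives an unbiased estimate of $A_1A_1^\top$.

## 3 Theoretical results

### 3.1 Assumptions

Fix $\kappa\ge1$ and a sparsity level $s$.

**Assumption 1 (Library).** $\|D_l\|_{\rm op}\le1$ for all $l$, and $|z\cdot D|^2\ge\kappa^{-1}\|z\|_2^2$ for all $z\in\mathbb R^p$.

**Assumption 2 (Systems).** $\|A_j\|_{\rm op},\|L_j\|_{\rm op}\le\kappa$ for $j=0,1$. The vector $\theta$ has at most $s$ nonzero entries, $\|\theta\|_1\le\kappa$, and $\|A_0(\theta\cdot D)\|_{\rm op}\le1/2$.

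**Assumption 3 (Fourth moments).** In each task, $\zeta=(F,\varepsilon)\in\mathbb R^{2K}$ satisfies $\operatorname{Var}(\zeta^\top M\zeta)\le\kappa\|M\|_{\rm HS}^2$ for every matrix $M$.

Assumption 1 requires distinguishable mechanisms, each acting on a fixed fraction of the state space. Assumption 2 permits shifts of constant size and imposes no sparsity or smoothness on $L_0$. Assumption 3 holds for Gaussian vectors with bounded covariance. More generally, it holds for bounded linear images of independent centered variables with bounded fourth moments.

For a library satisfying Assumption 1, we use three classes of data laws.

- $\mathcal P_3$ contains all laws of Section 2.1 satisfying Assumptions 2 and 3.
- $\mathcal P_2\subset\mathcal P_3$ has source noise covariance $I_K$. The upper bounds also hold with any other known covariance.
- $\mathcal P_1\subset\mathcal P_3$ has $L_0$ and $L_1$ symmetric positive definite.

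**Example 1 (Constant couplings).** Let $K=6Q$, so that the state consists of six fields with $Q$ coordinates each. The library consists of the $36$ matrices $E_{ab}\otimes I_Q$, where $E_{ab}$ are the $6\times6$ matrix units. The coefficient $\theta_{ab}$ is the change in a constant coupling from field $b$ to field $a$. Since $|z\cdot D|^2=\|z\|_2^2/6$, Assumption 1 holds for $\kappa\ge6$.

### 3.2 Non-asymptotic upper bounds

**Theorem 2.** *Let $r\in\{1,2,3\}$ and $\gamma\in(0,1)$, and let the data law belong to $\mathcal P_r$. Take $\lambda=C_1e_r\,p\gamma^{-1/2}$. If $(F,\varepsilon)$ is jointly Gaussian in each task, one may instead take $\lambda=C_1e_r\{\log(\mathrm ep/\gamma)\}^{r+1}$. With probability at least $1-\gamma$,*
$$
\|\widehat\theta-\theta\|_2\le C\sqrt s\,\lambda,\qquad \|\widehat\theta-\theta\|_1\le Cs\lambda.
$$
*The constants $C_1$ and $C$ depend only on $\kappa$.*

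*The condition $\|A_0(\theta\cdot D)\|_{\rm op}\le1/2$ is unnecessary for $r=1$. For $r=2,3$ and $n_0\ge2$, it can be dropped by computing $B_0$ from half of the target records and replacing $B_1$ in (3) by the average over the other half. The bounds then hold with $e_r^2$ replaced by $(1+K/n_0)e_{r-1}^2$.*

The last quantity has the same order as $e_r^2$ when $n_0\asymp n_1$.

**Corollary 3.** *In the setting of the first part of Theorem 2, with probability at least $1-2\gamma$,*
$$
|\widehat A-A_0|^2\le C\Bigl\{1\wedge\Bigl(\frac KN+\frac1{Kn_0}\Bigr)\Bigr\},
$$
*where $C$ depends on $\kappa,p,\gamma$.*

The left side is the prediction error per state coordinate. Thus one target record gives the pooled rate for all $N\lesssim K^2$.

### 3.3 Minimax lower bounds

As in Li, Li and Tan (2026), we measure risk at fixed confidence:
$$
R_\gamma^*(\mathcal P)=\inf_{\widehat\theta}\inf\Bigl\{x>0:\ \sup_{P\in\mathcal P}\mathbb P_P(\|\widehat\theta-\theta\|_2^2>x)\le\gamma\Bigr\}.
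$$

**Theorem 4.** *Consider Example 1 with $\kappa\ge200$ and $s\ge8$. Fix $r\in\{1,2,3\}$, $\gamma\in(0,1/4]$ and $\eta\in(0,1)$. Suppose that at least one of*
$$
n_0\ge\eta n_1,\qquad n_1\le K^{1-\eta},\qquad n_1\ge\eta K \tag{4}
$$
*holds. For all sufficiently large $K$,*
$$
c\,(1\wedge e_r^2)\le R_\gamma^*(\mathcal P_r)\le C\,(1\wedge e_r^2),
$$
*where $c$ depends only on $\eta$, and $C$ only on $\kappa$ and $\gamma$. The lower bound holds already for Gaussian forcing and independent Gaussian noise. For $r=1,2$, both noises can be standard Gaussian.*

Condition (4) covers all comparable sample sizes and all scalings $n_1\asymp K^a$. The consistency threshold needs no such condition.

**Corollary 5.** *For the same classes, as $K\to\infty$, $R_\gamma^*(\mathcal P_r)\to0$ if and only if $n_0n_1^r/K^{r-1}\to\infty$.*

For $r=2,3$, the hard systems are randomly rotated direct sums of small cascades. The parameter is the direction in which one subsystem drives another. A change in this direction is offset by a correlation between the two subsystems. We choose the correlation so that the moments of the source stay fixed to a high order, and the joint moments of source and target stay fixed to order $r$.

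The next result shows that the operators themselves remain unlearnable at these thresholds.

**Theorem 6.** *Consider the classes of Theorem 4, without condition (4). For large $K$ and $\gamma\le1/4$, the fixed-confidence minimax risk for the loss $|\widehat A-A_0|^2$ is at least $c[1\wedge\{K/N+1/(Kn_0)\}]$. The lower bound $c(1\wedge K/N)$ also holds for $A_1$, for every library, and for $A_0$ when $n_1=0$.*

The term $1/(Kn_0)$ is the common-shift obstruction of Li, Li and Tan (2026) in our normalization.

## 4 Discussion

The difference between two governing equations has its own sample complexity, well below that of either solution operator. Positive definiteness and knowledge of the noise covariance each change the exponent for calibration, although neither changes the rate for learning the operator.

Several limits of the results should be noted. The forcing is random with known covariance, and the systems are well conditioned. Sharp rates for decaying spectra, and for library terms of lower differential order, remain open. The lower bound is proved for one library, so it gives the worst case over libraries; particular libraries may be easier. We have not optimized the dependence on $p$ and $s$. Finally, if all three conditions in (4) fail, our bounds agree only within a factor $CK^{3\eta}$.

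# Appendices

Appendix A proves the main results. Appendix B gives the auxiliary bounds. Appendix C constructs the hard systems.

## A Proofs of the main results

### A.1 Upper bounds

**Proof of Lemma 1.** The factors in each product in (3) are independent, and each batch average of $UF^\top$ is unbiased for its solution operator. By (2),
$$
A_0-A_1-A_0(\vartheta\cdot D)A_1=A_0\{(\theta-\vartheta)\cdot D\}A_1=:X.
$$
Hence $\mathbb E\widehat M_l(\vartheta)=\langle D_l,X\rangle$ for $r=1$. For $r=2,3$, it equals $\langle A_1D_l,XA_1^\top\rangle=\langle A_1D_lA_1,X\rangle$. ∎

**Proof of Theorem 2.** We first show that
$$
z^\top Gz\ge c\|z\|_2^2\qquad(z\in\mathbb R^p). \tag{5}
$$
For $r=1$, the left side is $|A_0^{1/2}(z\cdot D)A_1^{1/2}|^2\ge\kappa^{-3}\|z\|_2^2$. For $r=2,3$, put $X=A_1(z\cdot D)A_1$. Identity (2) gives $A_0=\{I+A_0(\theta\cdot D)\}A_1$, so
$$
z^\top Gz=\langle X,\{I+A_0(\theta\cdot D)\}X\rangle\ge\tfrac12|X|^2\ge\tfrac12\kappa^{-5}\|z\|_2^2.
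$$

Next, $U^\top MF$ and $U^\top MU$ are quadratic forms in $\zeta$ whose matrices have Hilbert–Schmidt norm at most $C\|M\|_{\rm HS}$. By Assumption 3, every batch average $B$ from task $j$ therefore satisfies
$$
\operatorname{Var}\{\operatorname{tr}(M^\top B)\}\le Cn_j^{-1}\|M\|_{\rm HS}^2. \tag{6}
$$
So does $S$ when $r=2$. Transposition and multiplication by $D_l$ or $D_l^\top$ preserve (6).

Write $\widehat M(\vartheta)=\widehat b-\widehat G\vartheta$. Each entry of $\widehat b$ or $\widehat G$ consists of at most two normalized traces. Each trace has independent factors with bounded means, at most one from the target and at most $r$ from the source. By Lemma 7(b), each entry has variance at most
$$
\frac C{K^2}\Bigl\{\Bigl(1+\frac K{n_0}\Bigr)\Bigl(1+\frac K{n_1}\Bigr)^r-1\Bigr\}
\le\frac C{K^2}\Bigl(\frac K{n_0}+\frac{rK}{n_1}\Bigr)\Bigl(1+\frac K{n_1}\Bigr)^r\le Ce_r^2.
$$
By Chebyshev's inequality, with probability at least $1-\gamma$, all $p+p^2$ entries lie within $\lambda/(1+\kappa)$ of their means.

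In the Gaussian case, each centered entry $X$ is a Gaussian polynomial of degree at most $2(r+1)$. Hypercontractivity gives $\|X\|_{L^a}\le(a-1)^{r+1}\|X\|_{L^2}$ for $a\ge2$ (Janson, 1997, Chapter 5). Markov's inequality with $a=2\log(\mathrm ep/\gamma)$ gives the same event for the second choice of $\lambda$.

On this event, $\|\widehat M(\vartheta)-G(\theta-\vartheta)\|_\infty\le\lambda$ whenever $\|\vartheta\|_1\le\kappa$. Thus $\theta$ is feasible, and $\|\widehat\theta\|_1\le\|\theta\|_1\le\kappa$. It follows that $z=\widehat\theta-\theta$ satisfies $\|Gz\|_\infty\le2\lambda$. The norm comparison also shows that the $\ell^1$ norm of $z$ off the support of $\theta$ is at most its $\ell^1$ norm on the support. Hence $\|z\|_1\le2\sqrt s\|z\|_2$, and (5) gives
$$
c\|z\|_2^2\le\|z\|_1\|Gz\|_\infty\le4\sqrt s\,\lambda\|z\|_2.
$$
Both error bounds follow.

For the modified estimator, Lemma 1 holds with $Z_l=A_0D_lA_1$. Then $z^\top Gz=|A_0(z\cdot D)A_1|^2$, which gives (5) without the shift condition. Each trace now has at most two target factors and $r-1$ source factors. Lemma 7(b) bounds its variance by $C(1+K/n_0)e_{r-1}^2$. The rest is unchanged. ∎

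**Proof of Corollary 3.** If $n_1\le K$, use $|\widehat A-A_0|\le2\kappa$. Otherwise $e_r^2\le8/(Kn_0)$. By (2),
$$
|A-A_1-A(\theta\cdot D)A_1|=|(A-A_0)L_0A_1|\ge\kappa^{-2}|A-A_0|.
$$
Uniformly over $\|A\|_{\rm op}\le\kappa$, the objective in Stage (iii) differs from the left side by at most $C(|\bar B-A_1|+\|\widehat\theta-\theta\|_1)$. Comparing $\widehat A$ with $A_0$ bounds $|\widehat A-A_0|$ by a multiple of this quantity. Summing (6) over matrix units gives $\mathbb E|\bar B-A_1|^2\le\mathbb E|B_1-A_1|^2\le CK/N$. Apply Markov's inequality and Theorem 2. ∎

### A.2 Lower bounds

We use the following form of the two-point argument (Tsybakov, 2009, Chapter 2). Take two priors, each with a constant parameter value, and suppose that these values are at distance $\delta$. If the two marginal data laws have total variation distance at most $1/4$, every estimator errs by at least $\delta/2$ with probability at least $3/8$ under one of them. The minimax squared risk at level $\gamma\le1/4$ is then at least $\delta^2/4$.

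**Proof of Theorem 4.** The upper bound follows from Theorem 2 and the trivial estimator $0$.

*The parametric bound.* Take standard Gaussian forcing and noise, with $A_1=I$, $\theta\cdot D=\omega I$ and $A_0=(1-\omega)^{-1}I$. For small $\omega$, these laws belong to all three classes. Their Kullback–Leibler divergence from the law at $\omega=0$ is at most $CKn_0\omega^2$. Taking $\omega=c(Kn_0)^{-1/2}$ and using Pinsker's inequality gives
$$
R_\gamma^*(\mathcal P_r)\ge c/(Kn_0). \tag{7}
$$
This proves the theorem if $n_1\ge\eta K$.

Now suppose that $n_1<\eta K$, and put $k=r+\lceil1/\eta\rceil$. Either of the first two conditions in (4) implies
$$
(n_1/K)^{k+1-r}\le n_0/(\eta K). \tag{8}
$$

*The priors.* Proposition 10 supplies $6\times6$ matrices $d(\omega)$ and $a_{j,t}(\omega)$, $1\le t\le T$. Let $\sigma(\cdot)$ be as in (13). Write $Q=Tq+q'$ with $0\le q'<T$. Let $P_1,\dots,P_T$ be coordinate projections of ranks $q+q',q,\dots,q$ that sum to $I_Q$. Draw a Haar orthogonal $Q\times Q$ matrix $O$, and set
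$$
A_j=\sum_{t=1}^Ta_{j,t}(\omega)\otimes OP_tO^\top,\qquad
\operatorname{Cov}(\varepsilon^{(j)})=\sum_{t=1}^T\sigma\{a_{j,t}(\omega)\}\otimes OP_tO^\top.
$$
Given $O$, take standard Gaussian forcing and independent centered Gaussian noise.

For every $O$, we have $L_1-L_0=d(\omega)\otimes I_Q$. Thus $\theta$ is the list of entries of $d(\omega)$. Proposition 10(i) gives Assumption 2. The noise covariances lie between $I$ and $10I$, so Assumption 3 holds with $\kappa=200$. The noise is standard for $r\le2$, and the systems are positive definite for $r=1$. Hence the prior is supported on $\mathcal P_r$.

*Reduction to a Gram matrix.* Each record consists of twelve vectors in $\mathbb R^Q$, namely six forcing fields and six response fields. Arrange all of them as the columns of a $Q\times12N$ matrix $\mathbf X$. Given $O$, the rows of $\mathbf Z=O^\top\mathbf X$ are the independent Gaussian vectors of Proposition 8, with $\Gamma_{j,t}=\Gamma(a_{j,t})$. Their law does not involve $O$, so $\mathbf Z$ and $O$ are independent.

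Two matrices of the same size with the same Gram matrix differ by a left orthogonal factor. The conditional law of $\mathbf X=O\mathbf Z$ given $\mathbf Z$ therefore depends only on $W=\mathbf Z^\top\mathbf Z$, and it does not depend on $\omega$. By Proposition 8 and (8), the marginal data laws at $\omega$ and $\omega'$ have total variation distance at most
$$
C|\omega-\omega'|\{1+Kn_0(n_1/K)^r\}^{1/2}\le C|\omega-\omega'|(1+e_r^{-2})^{1/2}.
$$
Choose $|\omega-\omega'|=c(1\wedge e_r)$ with $c$ small. Proposition 10(i) separates the two parameter values by a constant multiple of this amount, and the two-point argument applies. ∎

**Proof of Corollary 5.** We have $e_r^2\asymp(Kn_0)^{-1}+K^{r-1}/(n_0n_1^r)$, so Theorem 2 gives sufficiency. If $n_0n_1^r/K^{r-1}$ is bounded along a subsequence, then eventually $n_1\le K^{3/4}$ along it. Theorem 4 with $\eta=1/4$ bounds the risk away from zero there. ∎

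**Proof of Theorem 6.** The pair used for (7) gives the term $1/(Kn_0)$.

For a numerical constant $C_0$, at least half of all symmetric sign matrices $M$ satisfy $\|M\|_{\rm op}\le C_0\sqrt K$ (Vershynin, 2018, Corollary 4.4.8). Greedy Hamming packing of this set gives $\exp(cK^2)$ matrices that differ pairwise in at least $cK^2$ entries.

Take $\theta=0$, standard Gaussian forcing and noise, and $A_0=A_1=I+\delta M/(2C_0\sqrt K)$ with $0<\delta\le1$. These laws lie in all three classes. The pairwise distances in $|\cdot|$ are of order $\delta$, and the pairwise divergences are at most $CNK\delta^2$. Fano's inequality with $\delta^2=c(1\wedge K/N)$ gives the remaining term. ∎

## B Auxiliary results

### B.1 Cycle variances

**Lemma 7.** *Let $X_1,\dots,X_m$ be independent random $n\times n$ matrices with $\operatorname{Var}\{\operatorname{tr}(M^\top X_a)\}\le v_a\|M\|_{\rm HS}^2$ for all $M$.*

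*(a) If the $X_a$ are centered, then for deterministic matrices $M_a$,*
$$
\mathbb E\{\operatorname{tr}(X_1M_1\cdots X_mM_m)\}^2\le\prod_av_a\|M_a\|_{\rm HS}^2.
$$

*(b) If $\|\mathbb EX_a\|_{\rm op}\le b$ for all $a$, with $b\ge1$, then*
$$
\operatorname{Var}\{\operatorname{tr}(X_1\cdots X_m)\}\le b^{2m}\Bigl\{\prod_a(1+nv_a)-1\Bigr\}.
$$

**Proof.** In (a), the trace is a linear form in $X_1\otimes\dots\otimes X_m$. The coefficient of $\prod_a(X_a)_{i_aj_a}$ is $\prod_a(M_a)_{j_ai_{a+1}}$, with cyclic indices. The squared coefficients sum to $\prod_a\|M_a\|_{\rm HS}^2$. By independence, the second-moment operator of the tensor is the tensor product of the covariance operators, and so has norm at most $\prod_av_a$.

For (b), split each factor into its mean and its centered part. The resulting terms are indexed by the set $J$ of centered factors, and different sets give uncorrelated terms. A product of $i\ge0$ consecutive means has squared Hilbert–Schmidt norm at most $nb^{2i}$. By (a), the term for $J\ne\varnothing$ has second moment at most $b^{2m}\prod_{a\in J}nv_a$. Sum over $J$. ∎

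### B.2 Sums of Wishart matrices

Fix integers $k\ge r\ge1$ and $T\ge1$. For $j=0,1$ and $1\le t\le T$, let $\Gamma_{j,t}(\omega)$ be positive definite matrices of a fixed size, continuously differentiable on a compact interval. Call the family **$(r,k)$-matched** if $\sum_tf(\Gamma_{0,t},\Gamma_{1,t})$ is constant in $\omega$ for each of the following functions $f$:

- (M1) every polynomial of degree at most $r$ in the entries of both arguments;
- (M2) every polynomial of degree at most $k$ in the entries of the second argument alone.

Put $\Sigma_t=(I_{n_0}\otimes\Gamma_{0,t})\oplus(I_{n_1}\otimes\Gamma_{1,t})$. Let $Q=Tq+q'$, with $0\le q'<T$ and $q\ge k+1$. Take $Q$ independent vectors $g$: $q$ of each type $t$, and $q'$ more of type $1$. A vector of type $t$ has law $\mathcal N(0,\Sigma_t)$. Let $\mathbb Q_\omega$ be the law of $W=\sum_ggg^\top$.

**Proposition 8.** *For an $(r,k)$-matched family and $n_0\le n_1\le6Q$,*
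$$
\operatorname{TV}(\mathbb Q_\omega,\mathbb Q_{\omega'})\le C|\omega-\omega'|\Bigl\{1+Qn_0\Bigl(\frac{n_1}Q\Bigr)^r+Q^2\Bigl(\frac{n_1}Q\Bigr)^{k+1}\Bigr\}^{1/2},
$$
*where $C$ depends only on $k$ and the family.*

**Proof.** Fix $\omega$, and let a dot denote differentiation in $\omega$.

*Step 1: Replacing the score.* For a vector $g$ of type $t=t(g)$, put $H_g=\Sigma_t^{-1}gg^\top\Sigma_t^{-1}-\Sigma_t^{-1}$. The score of the full collection of vectors is
$$
\Lambda=\tfrac12\sum_g\operatorname{tr}(H_g\dot\Sigma_{t(g)}).
$$
For $\Xi\succ0$, let $\mathbb E_\Xi$ denote expectation under the law tilted by $\exp\{-\operatorname{tr}(\Xi W)/2\}$.

Suppose that a square-integrable variable $R$, not depending on $\Xi$, satisfies $\mathbb E_\Xi R=\mathbb E_\Xi\Lambda$ for all $\Xi\succ0$. Consider the finite signed measures $\mathcal E\mapsto\mathbb E[\Lambda\mathbf 1\{W\in\mathcal E\}]$ and $\mathcal E\mapsto\mathbb E[R\mathbf 1\{W\in\mathcal E\}]$. Their Laplace transforms agree on an open set, so they are equal. For every Borel set $\mathcal E$, it follows that
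$$
|\partial_\omega\mathbb Q_\omega(\mathcal E)|=|\mathbb E[R\mathbf 1\{W\in\mathcal E\}]|\le(\mathbb ER^2)^{1/2}. \tag{9}
$$
We construct such an $R$ with a small second moment.

*Step 2: An exact expansion.* Under the tilt, the vectors remain independent and Gaussian, with covariances $(\Sigma_t^{-1}+\Xi)^{-1}$. The Woodbury identity gives
$$
\mathbb E_\Xi H_g=-(\Sigma_t+\Xi^{-1})^{-1}=:\Omega_t.
$$
With $E_t=\Sigma_t-\Sigma_1$, the resolvent identity reads $\Omega_t=\Omega_1+\Omega_1E_t\Omega_t$. Iterating it $k$ times yields
$$
\begin{aligned}
2\,\mathbb E_\Xi\Lambda={}&q\sum_{m=1}^k\sum_t\operatorname{tr}\{(\Omega_1E_t)^{m-1}\Omega_1\dot\Sigma_t\}\\
&+q\sum_t\operatorname{tr}\{(\Omega_1E_t)^k\Omega_t\dot\Sigma_t\}+q'\operatorname{tr}(\Omega_1\dot\Sigma_1).
\end{aligned} \tag{10}
$$

*Step 3: Cancellation.* Freeze $\Omega_1$ and $\Sigma_1$ at their current values, and define
$$
f(\Gamma_0,\Gamma_1)=\frac1m\operatorname{tr}\Bigl(\bigl[\Omega_1\{(I_{n_0}\otimes\Gamma_0)\oplus(I_{n_1}\otimes\Gamma_1)-\Sigma_1\}\bigr]^m\Bigr).
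$$
This is a polynomial of degree $m$. The derivative of $\sum_tf(\Gamma_{0,t},\Gamma_{1,t})$ at $\omega$ is the $m$th inner sum in the first line of (10). By (M1), that sum vanishes for $m\le r$.

For $r<m\le k$, write each occurrence of $E_t$ and $\dot\Sigma_t$ as its target block plus its source block, each padded with zeros. The terms containing only source blocks sum to zero over $t$. This follows from the same argument and (M2), using only the source block inside the braces defining $f$. Every remaining term contains a target block.

Target blocks have squared Hilbert–Schmidt norm at most $Cn_0$. For source blocks and full matrices, the bound is $Cn_1$. Thus (10) is a sum of a bounded number of multiples of traces
$$
\operatorname{tr}(\Omega_{t_1}M_1\cdots\Omega_{t_m}M_m), \tag{11}
$$
where the $M_a$ do not depend on $\Xi$. They are of three kinds:

| Multiplier | Length | Bound on $\prod_a\lVert M_a\rVert_{\rm HS}^2$ |
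|---|---|---|
| $q$ | $r<m\le k$ | $Cn_0n_1^{m-1}$ |
| $q$ | $m=k+1$ | $Cn_1^{k+1}$ |
| $q'$ | $m=1$ | $Cn_1$ |

*Step 4: Construction of $R$.* Within each type, choose $k+1$ disjoint groups of $\lfloor q/(k+1)\rfloor$ vectors. Let $\bar H_{t,a}$ be the average of $H_g$ over group $a$ of type $t$. In each surviving trace (11), replace $\Omega_{t_a}$ by $\bar H_{t_a,a}$, and call the resulting sum $2R$.

The factors in each trace are independent under every tilt, so $\mathbb E_\Xi R=\mathbb E_\Xi\Lambda$. Under the original law they are independent and centered, and $\operatorname{Var}\{\operatorname{tr}(M^\top\bar H_{t,a})\}\le CQ^{-1}\|M\|_{\rm HS}^2$. Lemma 7(a) gives
$$
\mathbb ER^2\le C\Bigl\{Q^2\sum_{m=r+1}^k\frac{n_0n_1^{m-1}}{Q^m}+Q^2\Bigl(\frac{n_1}Q\Bigr)^{k+1}+\frac{n_1}Q\Bigr\}.
$$
Use $n_1\le6Q$ and integrate (9) from $\omega$ to $\omega'$. ∎

### B.3 Averages with equal weights

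The next lemma is a variant of the averaging-set theorem of Seymour and Zaslavsky (1984). We include a proof because we also need a surjective derivative.

**Lemma 9.** *Let $\mathcal O$ be a bounded, connected, open subset of a Euclidean space, with uniform probability measure $\mu$. Let $g:\mathcal O\to\mathbb R^J$ be bounded and smooth, with $1,g_1,\dots,g_J$ linearly independent. Then there are $T$ and $w_1,\dots,w_T\in\mathcal O$ at which the map $(w_t)\mapsto T^{-1}\sum_tg(w_t)$ takes the value $\bar g=\int g\,d\mu$ and has surjective derivative.*

**Proof.** If a vector $a$ annihilates the derivative of $g$ everywhere, then $a^\top g$ is constant, so $a=0$. Hence $\Psi(z)=J^{-1}\sum_{i=1}^Jg(z_i)$ is a submersion near some $z\in\mathcal O^J$. The image of that neighborhood contains a ball of some radius $\delta$ around $\Psi(z)$.

The point $\bar g$ is interior to the convex hull of $g(\mathcal O)$. Otherwise, for some $a\ne0$, the function $a^\top(g-\bar g)$ would be nonnegative with integral zero, and hence identically zero. For a large integer $M$, the point $y=\bar g+\{\bar g-\Psi(z)\}/M$ therefore lies in the convex hull.

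Choose a rational convex combination $y'$ of values of $g$ with $M\|y-y'\|<\delta$. Then choose $z'$ in the neighborhood above with $\Psi(z')=\Psi(z)+M(y-y')$. We obtain $\{My'+\Psi(z')\}/(M+1)=\bar g$. Clear denominators by repeating points. The resulting list contains every $z'_i$, so the derivative is surjective. ∎

## C Construction of the hard systems

For $a\in\mathbb R^{6\times6}$, put
$$
\sigma(a)=\begin{cases}I_6,&r=1,2,\\10I_6-aa^\top,&r=3,\end{cases}
\qquad
\Gamma(a)=\begin{pmatrix}I_6&a^\top\\a&aa^\top+\sigma(a)\end{pmatrix}. \tag{13}
$$
If $\|a\|_{\rm op}\le3$, then $I_6\preceq\sigma(a)\preceq10I_6$, and $\Gamma(a)$ is the positive definite covariance of a forcing and its response. For $r=3$, $\Gamma(a)$ is affine in $a$.

**Proposition 10.** *Let $r\in\{1,2,3\}$ and $k\ge r$. There are an integer $T$, a compact interval of positive length, and continuously differentiable $6\times6$ matrices $d(\omega)$ and $a_{j,t}(\omega)$ on it, with the following properties.*

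*(i) For all $t$, $a_{1,t}^{-1}-a_{0,t}^{-1}=d$. Also $\|a_{j,t}^{\pm1}\|_{\rm op}\le3$ and $\|d\|_{\rm op}\le0.15$. The matrix $d$ has at most eight nonzero entries, and $\|d(\omega)-d(\omega')\|_{\rm HS}\ge c|\omega-\omega'|$. For $r=1$, each $a_{j,t}$ is a positive multiple of $I_6$.*

*(ii) The family $\Gamma(a_{j,t})$ is $(r,k)$-matched.*

Throughout the proof, $\tau=1/10$.

### C.1 Proof for $r=1$

For $x\in(1/2,2)$ and $\omega$ near $\tau$, put $x_\omega=x/(1-\omega x)$. Take $a_1=xI_6$, $a_0=x_\omega I_6$ and $d=\omega I_6$. These satisfy (i).

Let $g_\omega(x)=(x,\dots,x^{2k},x_\omega,x_\omega^2)$. The constant $1$ and the components of $g_\tau$ are linearly independent, as their poles at $1/\tau$ show. Lemma 9 gives points at which $(x_t)\mapsto\sum_tg_\tau(x_t)$ has surjective derivative. The implicit function theorem then gives smooth $x_t(\omega)$ for which $\sum_tg_\omega\{x_t(\omega)\}$ is constant.

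Every polynomial in (M1) or (M2), evaluated at $(\Gamma(a_0),\Gamma(a_1))$, is a fixed linear combination of $1$ and the components of $g_\omega$. This proves (ii). ∎

### C.2 Proof for $r=2,3$

Identify complex $3\times3$ matrices with real $6\times6$ matrices in the usual way. This preserves products, adjoints and operator norms.

*Step 1: The cascade.* Let $\mathcal O$ be the set of pairs $(x,Y)\in\mathbb C\times\mathbb C^{2\times2}$ for which $|x|$ and both singular values of $Y$ lie in $(1/2,2)$. It is bounded and open, and the singular value decomposition shows that it is connected. Let $\mu$ be its uniform probability measure, and write $\mu[\cdot]$ for integration.

Let $y_1,y_2$ be the columns of $Y$. For $u\in\mathbb C$ with $|u|\le1/2$, put
$$
x_0=\frac x{1-\tau x},\qquad v=y_1+uy_2,
$$
$$
a_1=\begin{pmatrix}x&0\\0&Y\end{pmatrix},\qquad
a_0=\begin{pmatrix}x_0&0\\\tau x_0v&Y\end{pmatrix},\qquad
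d=\tau\begin{pmatrix}1&0&0\\1&0&0\\u&0&0\end{pmatrix}.
$$
Block inversion gives $a_1^{-1}-a_0^{-1}=d$. We have $\|d\|_{\rm op}\le0.15$, so the singular values of $a_0^{-1}$ lie in $[0.35,2.15]$. The real form of $d$ has at most eight nonzero entries.

We will construct a weight on $\mathcal O$ under which the moments in (M1) and (M2) depend on $u$ only through $|u|$.

*Step 2: A function orthogonal to the source moments.* Let $\Phi=\{1,x,\bar x,x_0,\bar x_0\}$. We claim that there is a bounded real function $h(x)$ such that
$$
\begin{aligned}
\mu[hx^a\bar x^b]&=0&&(0\le a,b\le2k),\\
\mu[h\phi]=0,\qquad\mu[h\phi x_0]&=\mu[\phi x_0]&&(\phi\in\Phi).
\end{aligned} \tag{14}
$$

The holomorphic functions $1,x,\dots,x^{2k},x_0,x_0^2$ are linearly independent. Comparing power series in $x$ and $\bar x$ shows that the products $f\bar g$ of two members of this list are also linearly independent. They are real analytic on $|x|<1/\tau$, so they remain independent on the annulus. Their Gram matrix is thus invertible, and their integrals against $h$ may be prescribed freely.

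Prescribe $\mu[h\psi]=0$ for $\psi=x^a\bar x^b,\ x_0,\ \bar x_0$. Prescribe $\mu[h\psi]=\mu[\psi]$ for
$$
\psi=x_0^2,\quad\bar x_0^2,\quad\bar xx_0,\quad x\bar x_0,\quad|x_0|^2.
$$
These conditions are preserved by conjugation, so we may replace $h$ by its real part.

It remains to check the last equality of (14) for $\phi=1$ and $\phi=x$. Averaging over circles gives $\mu[x]=\mu[x_0]=0$, and $xx_0=(x_0-x)/\tau$. Both sides therefore vanish in these two cases.

*Step 3: The weight.* Under $\mu$, the matrix $Y$ is independent of $x$, and its law is invariant under left and right unitary multiplication. Hence
$$
\mu[y_2y_2^*]=\alpha I_2,\qquad\mu[(y_1^*y_2)\,y_1y_2^*]=\beta I_2.
$$
Taking traces shows that $\alpha,\beta>0$. Define
$$
\varphi_u=1-\frac{2\alpha}\beta\,h(x)\operatorname{Re}(u\,y_1^*y_2).
$$
Then $\mu[\varphi_u]=1$. Averaging over the phase of $y_2$ gives, for every bounded $\psi(x)$,
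$$
\begin{aligned}
\mu[\varphi_u\psi\,y_1y_2^*]&=-\alpha u\,\mu[h\psi]\,I_2,\\
\mu[\varphi_u\psi\,vy_2^*]&=\alpha u\,(\mu[\psi]-\mu[h\psi])\,I_2.
\end{aligned} \tag{15}
$$

*Step 4: Source moments.* A polynomial of degree at most $k$ in $\Gamma(a_1)$ is a sum of terms $x^a\bar x^b\chi(Y)$ with $a,b\le2k$. By independence and (14), its integral against $\varphi_u\mu$ does not depend on $u$.

*Step 5: Joint moments.* A polynomial in (M1) is a linear combination, with coefficients independent of $u$, of products of at most $r$ factors. For $r=3$, each factor is an entry of
$$
x,\quad x_0,\quad y_1,\quad y_2,\quad x_0v,
$$
or a conjugate. For $r=2$, the blocks $a_ja_j^*$ contribute in addition the entries of
$$
|x|^2,\quad|x_0|^2,\quad YY^*,\quad|x_0|^2v,\quad|x_0|^2vv^*,
$$
and their conjugates.

Fix such a product, and let $I(u)$ be its integral against $\varphi_u\mu$. Let $\ell$ be the number of its listed factors that are entries of $y_2$, minus the number that are entries of $\bar y_2$. The substitution $(u,y_2)\mapsto(\mathrm e^{\mathrm i\omega}u,\mathrm e^{-\mathrm i\omega}y_2)$ preserves $\mu$, $\varphi_u$, $v$ and $YY^*$. Therefore
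$$
I(\mathrm e^{\mathrm i\omega}u)=\mathrm e^{-\mathrm i\ell\omega}I(u).
$$
If $\ell=0$, then $I(u)$ depends only on $|u|$.

Suppose that $\ell\ne0$. We show that $I(u)=0$. The substitution $Y\mapsto\mathrm e^{\mathrm i\omega}Y$ preserves $\varphi_u\mu$. It multiplies each listed factor by $\mathrm e^{\mathrm i\omega}$ raised to a power $-1$, $0$ or $1$. The integral vanishes unless these powers sum to zero.

There are at most three factors, and at least one has nonzero power. We may thus assume that exactly one has power $1$ and exactly one has power $-1$. Since $\ell\ne0$, exactly one of these two is an entry of $y_2$ or $\bar y_2$. After conjugating if necessary, the product is an entry of
$$
\phi\,y_1y_2^*\qquad\text{or}\qquad\phi x_0\,vy_2^*,\qquad\phi\in\Phi.
$$
For $r=3$, $\phi$ is the possible third factor. For $r=2$, $\phi$ is $1$ or $\bar x_0$. Both integrals vanish by (14) and (15).

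*Step 6: Finitely many blocks.* Let $\mathcal F$ be the real span of $1$ and all the functions $f(\Gamma(a_0),\Gamma(a_1))$ on $\mathcal O$, where $f$ ranges over (M1) and (M2), and $|u|\le1/2$. These functions are polynomials of bounded degree in $u$ and $\bar u$, so $\mathcal F$ is finite dimensional.

Apply Lemma 9 to a basis $1,g_1,\dots,g_J$ of $\mathcal F$. Since $\varphi_0=1$ and $\mu[\varphi_u]=1$, the implicit function theorem gives $\epsilon\in(0,1/2)$ and smooth points $w_t(u)\in\mathcal O$ with
$$
\frac1T\sum_{t=1}^Tg\{w_t(u)\}=\mu[\varphi_ug]\qquad(g\in\mathcal F,\ |u|\le\epsilon).
$$
Take $u=\epsilon\mathrm e^{\mathrm i\omega}$ for $0\le\omega\le1$, and let $a_{j,t}(\omega)$ be the matrix $a_j$ at $(w_t(u),u)$. Steps 4 and 5 give (ii). Step 1 gives (i), because in real coordinates $\|d(\omega)-d(\omega')\|_{\rm HS}=\sqrt2\,\tau\epsilon\,|\mathrm e^{\mathrm i\omega}-\mathrm e^{\mathrm i\omega'}|$. ∎
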